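# A Simple Proof of the Tradeoff between Data Consumption and Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin, Sharma and Stephan showed that for every $k\geq 1$, some class of languages has optimal data consumption complexity $\omega\times(k-h)$ when $h<k$ mind changes are allowed, and $2k$ when at least $k$ are allowed. We give a short and complete proof, using a new class. One memorization rule yields all the upper bounds, and one exchange of two adjacent data yields all the lower bounds. The lower bounds hold even for learners that consult their whole input when deciding what to memorize, which is not the case for the original class.

## 1 Introduction

A learner that is told what the target language is can believe what it is told, or it can require confirmation. Believing is cheap, but may lead to a mind change. Requiring confirmation is safe, but the confirming datum may arrive before the claim it confirms. A cautious learner therefore has to store data whose relevance it cannot yet judge.

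Suppose for instance that a datum $a$ describes a finite language, and that the description is correct exactly when another datum $\beta$ belongs to the target. Suppose also that the learner cannot do without $a$, but discards $\beta$ when $\beta$ comes first. Its memory is then the same after seeing $\beta$ and $a$ as after seeing $a$ alone. In the first situation the data may be complete, so it has to output the description. Hence it does so in the second situation too, where the description may be wrong. Discarding $\beta$ has exposed the learner to a mind change.

We turn this observation into a proof of the main result of Martin, Sharma and Stephan [7, Proposition 10]. Their model belongs to the study of learning with limited memory [5,6], and measures memory with ordinal counters like those used for mind changes in [2]; see [1] for a related model. The only earlier proof known to us is the one in [7]. It handles $0$ and $k$ mind changes by separate arguments, leaves the rank computations and the lower bound $2k$ to the reader, and refers to a combination of these arguments for the cases in between. The proof below has a single learner with a parameter $h$, whose counter bounds both its data consumption and its mind changes. Both lower bounds come from the exchange just described, and no exact rank has to be computed.

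Several ingredients are borrowed. The plan of having $k$ parts, each costing either $\omega$ or a mind change, is that of [7, Proposition 10]. Memorizing successive minima, and waiting for one datum to confirm another, occur in [7, Propositions 9 and 12]. Languages that contain their own description are a standard device [4]. No result from these works is used in the proof.

Section 2 recalls the model. Section 3 proves the tradeoff and compares the new class with the original one. Section 4 concludes.

## 2 Model description

We use Gold's framework [3] with the notation of [7]. Let $\mathcal D$ be a recursive set of data, and let $\sharp\notin\mathcal D$ be a pause symbol. Concatenation is written $\star$, and $\mathrm{cnt}(\sigma)$ is the set of data that occur in a sequence $\sigma$. A *text* for $L\subseteq\mathcal D$ is an infinite sequence $t$ over $\mathcal D\cup\{\sharp\}$ with $\mathrm{cnt}(t)=L$. A *learner* is a partial recursive function from finite sequences over $\mathcal D\cup\{\sharp\}$ to r.e. indices. It *Ex-identifies* a class $\mathcal L$ iff on every text for every $L\in\mathcal L$, it outputs one and the same index for $L$ on almost all initial segments.

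**Definition 1** *A* memory function *is a partial recursive function $m$ from finite sequences over $\mathcal D\cup\{\sharp\}$ to finite subsets of $\mathcal D$ such that $m(())=\emptyset$ and, whenever $m(\sigma\star x)$ is defined, $m(\sigma)$ is defined and $m(\sigma\star x)$ equals $m(\sigma)$ or $m(\sigma)\cup\{x\}$.*

In particular, $m(\sigma)\subseteq\mathrm{cnt}(\sigma)$, and $\sharp$ never changes the memory.

**Definition 2** *Let $m$ be a memory function whose value changes only finitely often along every infinite sequence. The* rank *of a sequence $\sigma$ in the domain of $m$ is*
$$\rho(\sigma)=\sup\{\rho(\tau)+1:\ \tau\text{ extends }\sigma,\ m(\tau)\text{ is defined and } m(\tau)\neq m(\sigma)\}.$$
*The* ordinal complexity *of $m$ is $\rho(())$. The* data consumption (DC) complexity *of a learner $M$ is the least ordinal complexity of such an $m$ for which $M=g\circ m$ with $g$ partial recursive. It is undefined if there is no such $m$.*

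Taken literally, footnote 3 of [7] gives $\rho(())+1$, which is never a limit ordinal. The values $\omega\times(k-h)$ and $2k$ in [7, Proposition 10] refer to $\rho(())$, and we follow that usage.

Two elementary facts about ranks are needed:

**Property 3** *Let $m$ be a memory function.*

1. *If ranks are defined and $\tau$ extends $\sigma$ within the domain of $m$, then $\rho(\tau)\leq\rho(\sigma)$, strictly so if $m(\tau)\neq m(\sigma)$.*
2. *If $c$ maps finite sets to ordinals and $c(m(\sigma))$ decreases whenever the memory changes, then the ordinal complexity of $m$ is defined and at most $c(\emptyset)$.*

**PROOF.** In (1), the strict case holds by definition. If $m(\tau)=m(\sigma)$, then every sequence that contributes to $\rho(\tau)$ contributes to $\rho(\sigma)$. In (2), the memory cannot change infinitely often, and induction on $c(m(\sigma))$ gives $\rho(\sigma)\leq c(m(\sigma))$. $\square$

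A *mind change* occurs when a learner outputs an index different from the last one it has output. Mind changes can be counted on all inputs, as in the mind change (MC) complexity of [7, Definition 3], or only on texts for members of $\mathcal L$. We cover both conventions: our learners respect their bounds on all inputs, and our lower bounds use only texts for members of $\mathcal L$.

## 3 DC complexity versus MC complexity

The tradeoff of [7, Proposition 10] is the following:

**Proposition 4** *For every $k\geq1$, there is a class $\mathcal L$ with these properties.*

- *For every $h<k$, the least DC complexity of a learner that Ex-identifies $\mathcal L$ with at most $h$ mind changes exists and equals $\omega\times(k-h)$.*
- *Some learner of DC complexity $2k$ Ex-identifies $\mathcal L$ with at most $k$ mind changes. No learner of smaller DC complexity Ex-identifies $\mathcal L$, however many mind changes it makes.*

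**PROOF.** *The class.* The *levels* are the ordinals $0,\ldots,k-1$ together with the members of the $k$ *blocks*
$$B_i=\{\omega\times i+n:n\in\mathbb N\},\qquad 1\leq i\leq k.$$
The data of level $\beta$ are the *mark* $\beta$ and the *names* $(\beta,e)$ for $e\in\mathbb N$, all coded as natural numbers. Fix an effective list $F_0,F_1,\ldots$ of the finite sets of data in which every such set occurs infinitely often. A name $a=(\beta,e)$ describes the language
$$L_a=F_e\cup\{a,\beta\}.$$
Call a finite sequence of data *descending* iff its levels strictly decrease and it has at most one name from each block. Let $\mathcal L$ consist of the languages $L_a$, with $a=(\beta,e)$, such that $F_e=\mathrm{cnt}(\sigma)$ for some $\sigma$ for which $\sigma\star a$ is descending. In such a language, $a$ and $\beta$ have the least level, and they are the only two data that share a level.

*Upper bounds.* Let $0\leq h\leq k$ and put $\alpha=k+h+\omega\times(k-h)$. This ordinal is $\omega\times(k-h)$ if $h<k$, and $2k$ if $h=k$. Shrink each of $B_1,\ldots,B_h$ to a point, and number the resulting levels in increasing order by the ordinals below $\alpha$. Explicitly, $v(n)=n$ for $n<k$, and
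$$v(\omega\times i+n)=\begin{cases}k+i-1&\text{if }1\leq i\leq h,\\ k+h+\omega\times(i-h-1)+n&\text{if }h<i\leq k.\end{cases}$$
The *value* of a datum of level $\beta$ is $v(\beta)$. Call the levels in $T=\{0\}\cup B_1\cup\cdots\cup B_h$ *trusted*. The set $v(T)$ has $h+1$ elements, one of which is $0$.

The *counter* $c(S)$ of a finite set $S$ of data is $0$ if $S$ contains a name and a mark of the same level. Otherwise it is the least value of a member of $S$, with $c(\emptyset)=\alpha$. The learner $M_h$, with current memory $S$, acts as follows.

- It ignores $\sharp$ and the marks of trusted levels. It memorizes any other datum $x$ iff $c(S\cup\{x\})<c(S)$.
- It outputs a hypothesis iff $c(S)\in v(T)$. In that case $S$ contains a name, and the hypothesis is an index for $L_a$, computed from the name $a\in S$ of least level (and least code, in case of a tie).

The counter decreases with every change of memory, so $M_h$ has DC complexity at most $\alpha$ by Property 3. For the same reason, at most $h+1$ memory states yield a hypothesis on any given input. Hence $M_h$ makes at most $h$ mind changes.

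Consider a text for $L_a\in\mathcal L$, where $a$ is the name of least level $\beta$.

- If $\beta\in T$, then $a$ has smaller value than every other member of $L_a$ that is not ignored, because $L_a$ has at most one name from each block. So $a$ is memorized, and the counter stays at $v(\beta)\in v(T)$.
- If $\beta\notin T$, then $v(\beta)>0$, and all members of $L_a$ other than $a$ and $\beta$ have larger value. The first of these two data to appear lowers the counter to $v(\beta)$, and the other lowers it to $0$.

In both cases $M_h$ converges to an index for $L_a$.

*The exchange.* Let $M=g\circ m$ be any learner that Ex-identifies $\mathcal L$, where the ordinal complexity of $m$ is defined. If $\mathrm{cnt}(\tau)\in\mathcal L$, then $\tau\star\sharp\star\sharp\star\cdots$ is a text on which the memory is constant from $\tau$ on. Therefore:

$$\text{if }\mathrm{cnt}(\tau)\in\mathcal L,\text{ then }M(\tau)\text{ is defined and is an index for }\mathrm{cnt}(\tau).\tag{$*$}$$

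Call a level $\beta$ *open after* $\sigma$ iff appending a name of level $\beta$ to $\sigma$ gives a descending sequence.

**Claim.** *If $\beta$ is open after $\sigma$, then there is a name $a$ of level $\beta$ such that $L_a=\mathrm{cnt}(\sigma)\cup\{a,\beta\}\in\mathcal L$, both $m(\sigma\star a)$ and $m(\sigma\star\beta)$ are defined, and:*

1. *$m(\sigma\star a)\neq m(\sigma)$;*
2. *if $m(\sigma\star\beta)=m(\sigma)$, then $M(\sigma\star a)$ is an index for $L_a$.*

Put $X=\mathrm{cnt}(\sigma)\cup\{\beta\}$. The names $a=(\beta,e)$ with $F_e=\mathrm{cnt}(\sigma)$ lie outside $X$ and give infinitely many languages $L_a=X\cup\{a\}$ in $\mathcal L$. As $X$ has finitely many subsets, we can choose $a$ so that no $g(Y)$ with $Y\subseteq X$ is an index for $L_a$. By $(*)$, both $m(\sigma\star a\star\beta)$ and $m(\sigma\star\beta\star a)$ are defined and must contain $a$. Hence
$$m(\sigma\star a)=m(\sigma)\cup\{a\}\qquad\text{and}\qquad m(\sigma\star\beta\star a)=m(\sigma\star\beta)\cup\{a\}.$$
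The first equality gives (1). Under the assumption of (2), the two memories are equal, so $M(\sigma\star a)=M(\sigma\star\beta\star a)$, which is an index for $L_a$ by $(*)$. This proves the Claim.

*The lower bound $2k$.* Starting from the empty sequence, successively append the names that the Claim provides for the levels
$$\omega\times k,\ \ldots,\ \omega\times 1,\ k-1,\ \ldots,\ 0.$$
By (1), the memory changes $2k$ times. Hence $\rho(())\geq 2k$.

*The lower bound $\omega\times(k-h)$.* Suppose that $M$ makes at most $h<k$ mind changes on texts for members of $\mathcal L$. Starting from the empty sequence, we build a descending sequence $\sigma$ in rounds $i=k,\ldots,1$, where round $i$ uses only levels in $B_i$.

At the start of round $i$, write $\rho(\sigma)=\omega\times q+n$, with $q$ an ordinal and $n\in\mathbb N$. Append the marks
$$\omega\times i+n,\ \ldots,\ \omega\times i+1,\ \omega\times i$$
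one at a time, for as long as each of them changes the memory. Each of these levels is open when its turn comes, so the memory is defined. There are two outcomes.

- All $n+1$ marks are appended. The rank has then decreased $n+1$ times, so it is now below $\omega\times q$.
- Some mark $\beta$ would leave the memory unchanged. Append instead the name $a$ that the Claim provides for $\beta$, and end the round. By (2), $M$ now outputs an index for $L_a$.

After the last round, append the name that the Claim provides for level $0$, then the mark $0$, then $\sharp$ forever. The result is a text for a member of $\mathcal L$. On this text, $M$ outputs an index for that member, as well as one hypothesis for each round with the second outcome. These hypotheses are pairwise distinct, since the languages they describe have different least levels.

So at most $h$ rounds have the second outcome, and at least $k-h$ have the first. The coefficient $q$ never increases, and it decreases in each round with the first outcome. Its initial value is therefore at least $k-h$, that is, $\rho(())\geq\omega\times(k-h)$.

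Both lower bounds hold for every representation $M=g\circ m$. They match the upper bounds for $M_0,\ldots,M_k$, so these learners have exactly the stated DC complexities. $\square$

The counters of the learners $M_h$ are computable, while the lower bounds apply to the rank itself and hence to every ordinal counter. The result thus also holds for the effective version of DC complexity considered in [7].

The proof also covers both ways of understanding memory in [7]. The introduction of that paper lets the decision to memorize depend only on the current memory and the incoming datum, and the learners $M_h$ obey this restriction. Its formal definition, like Definition 1 above, lets the decision depend on the whole input, and our lower bounds allow this.

For the original class, the restriction is needed. When $k=1$, that class consists of disjoint finite sets $I_n$ and of the sets obtained from an $I_n$ by replacing one element with its own counterpart in a further set $J_n$. A memory function that sees the whole input can keep just the first datum that lies in some $J_n$ or completes some $I_n$. This datum determines the language, which gives DC complexity $1$ with no mind change.

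## 4 Conclusion

In the class above, each block confronts the learner with the same choice. Storing the marks that could confirm a name costs $\omega$, and discarding one of them exposes the learner to a mind change. The names themselves account for the remaining cost $2k$. That constant is independent of the rest of the tradeoff: with any number $j\geq1$ of finite levels in place of $k$, the same proof gives the optimal complexity $j+h+\omega\times(k-h)$ for all $h\leq k$.

## References

[1] Carlucci, L.: *Incremental Learning with Ordinal Bounded Example Memory.* In Proc. of the Intern. Conf. on Algorithmic Learning Theory. Springer-Verlag (2009)

[2] Freivalds, R., Smith, C. H.: *On the role of procrastination in machine learning.* Information and Computation 107(2): 237–271 (1993)

[3] Gold, E. M.: *Language identification in the limit.* Information and Control 10: 447–474 (1967)

[4] Jain, S., Osherson, D. N., Royer, J. S., Sharma, A.: *Systems that Learn: An Introduction to Learning Theory, Second Edition.* The MIT Press (1999)

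[5] Kinber, E. B., Stephan, F.: *Language learning from texts: mind changes, limited memory and monotonicity.* Information and Computation 123(2): 224–241 (1995)

[6] Lange, S., Zeugmann, T.: *Incremental Learning from Positive Data.* Journal of Computer and System Sciences 53(1): 88–103 (1996)

[7] Martin, E., Sharma, A., Stephan, F.: *On the Data Consumption Benefits of Accepting Increased Uncertainty.* Theoretical Computer Science 382 (2007). Preliminary version in Proc. of the Intern. Conf. on Algorithmic Learning Theory (2004). Statement numbers refer to the full version.
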